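\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Damped Gauss-Newton Phase Retrieval\\ Without a Rank Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The damped Gauss-Newton (DGN) method is the inner solver of the sparse phase retrieval algorithm GESPAR. Its known guarantee is an $O(k^{-1/2})$ bound on the smallest gradient norm. That bound assumes uniformly full-rank Jacobians along the run, a condition that refers to the unknown iterates. We remove this assumption. For any spanning set of real measurement vectors and any nonnegative data, DGN converges to a stationary point from every initial point. The rate is $o(1/k)$, and the exponent is optimal. For positive data and almost every initial point, the limit satisfies the second-order necessary conditions, and the rank assumption holds automatically. For Fourier measurements we show that DGN can stall away from all stationary points, even with noiseless data and the correct support. Rewriting the same objective with real measurement vectors restores both guarantees, at the cost of one more FFT per iteration.
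\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal whose linear measurements have prescribed magnitudes. For sparse signals, Shechtman, Beck and Eldar \cite{SBE} introduced GESPAR, a local search over supports. On each candidate support it fits the measurements by the damped Gauss-Newton (DGN) method, started at a random point. Theorem~1 of \cite{SBE} shows that the limit points of DGN are stationary and that the smallest gradient norm in $k$ iterations is $O(k^{-1/2})$. It assumes that the smallest singular value of the Jacobian stays bounded away from zero during the run. The authors report that this was so in most of their experiments, but not in all.

The same assumption underlies the textbook analysis of Gauss-Newton with a line search \cite[Sec.~10.3]{NW}. Without it, such methods may converge to nonstationary points \cite{Powell}, \cite{BMN}. The usual remedy is Levenberg-Marquardt regularization, studied for phase retrieval in \cite{MLW}. For the unregularized method, fast convergence from a spectral initializer is known for Gaussian measurements \cite{GX}, \cite{Huang} and for random coded diffraction patterns \cite{HW}. These results are local and rely on the randomness of the measurements. A global result is available for the related problem of approximating a fully observed symmetric matrix by a low-rank product \cite{LWZ}.

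A second question is whether the limit can be a saddle point. Gradient descent with a small constant stepsize avoids strict saddles from almost every initial point \cite{Lee}, \cite{PP}; see \cite{FJL} for phase retrieval. Backtracking makes the iteration discontinuous, and these arguments no longer apply. Mu\c{s}at and Boumal \cite{MB} obtain avoidance by changing the line search so that the stepsize eventually becomes constant. In DGN the stepsize is free to keep changing, and the Gauss-Newton matrix may be singular at the saddle.

In this paper we answer both questions for deterministic measurements, keeping the line search of \cite{SBE}. For real measurement vectors we prove convergence of the whole sequence from every initial point, at the rate $o(1/k)$, with no rank assumption. With positive data, almost every initial point leads to a second-order stationary point, and the assumption of \cite{SBE} becomes a conclusion. Both results extend to Fourier measurements once each residual is split into real ones. To our knowledge, these are the first guarantees for unregularized Gauss-Newton phase retrieval that require neither a condition on the iterates nor a random measurement model.

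We use the \L{}ojasiewicz inequality as in Absil, Mahony and Andrews \cite{AMA}, whose results already give convergence of the iterates when the rank assumption holds. We also use invariant cones, a standard tool in dynamics, and the local-to-global argument of \cite{Lee}, \cite{PP}, \cite{MB}. The new ingredients are a lower bound on the stepsize that survives loss of rank, and a count of stepsize sequences that replaces the stable manifold theorem.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:main} states the main results. Section~\ref{sec:fourier} treats Fourier measurements. Section~\ref{sec:ex} gives examples that mark the limits of the theorems. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Phase Retrieval on a Given Support}

On a support $S$ of size $s$, GESPAR minimizes
\begin{equation}
g(z)=\sum_{i=1}^N h_i(z)^2,\qquad h_i(z)=z^TB_iz-y_i,
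\end{equation}
over $z\in\R^s$, where the $B_i$ are symmetric. For real measurement vectors $B_i=a_ia_i^T$. For complex ones, such as rows of the DFT matrix restricted to $S$, we have $B_i=\Re(a_ia_i^*)$. Positive weights on the terms can be absorbed into $B_i$ and $y_i$. As in \cite{SBE}, we assume throughout that
\begin{equation}\label{eq:span}
\textstyle\sum_{i}B_i\succ0.
\end{equation}
We do not assume that $\min g=0$, so the data may be noisy and the support may be wrong.

Our conditions involve the matrix
\begin{equation}
Y=\textstyle\sum_{i}y_iB_i,
\end{equation}
which is known before the run. When all $B_i\succeq0$, nonnegative data give $Y\succeq0$ and positive data give $Y\succ0$.

Let $J(z)$ be the Jacobian of $h$, with rows $2(B_iz)^T$. Put $M(z)=2J(z)^TJ(z)$ and $q(w)=(w^TB_iw)_{i=1}^N$. Then
\begin{align}
h(z+w)&=h(z)+J(z)w+q(w),\label{eq:h}\\
\nabla g(z)&=2J(z)^Th(z)=\tfrac12M(z)z-4Yz,\label{eq:grad}\\
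\nabla^2g(z)&=M(z)+4\textstyle\sum_i(z^TB_iz)B_i-4Y.\label{eq:hess}
\end{align}
A stationary point is \emph{second-order stationary} if $\nabla^2g\succeq0$ there, and is a \emph{strict saddle} otherwise.

\subsection{The Damped Gauss-Newton Method}

Algorithm~\ref{alg} is the method of \cite{SBE}, with the stopping rule removed and the indices of $d_k$ and $t_k$ shifted by one. When $J(z_k)$ is rank deficient, \cite{SBE} leaves the choice of least-squares solution open. We take the direction of minimum norm. This choice is used only in Theorem~\ref{thm:main}(i), and is needed there only when $Y$ is singular. If an iterate is stationary, we continue the sequence as a constant, with stepsizes equal to $1$.

\begin{algorithm}
\caption{DGN}\label{alg}
\textbf{Input:} $B_i$, $y_i$ and $z_0\in\R^s$. Set $t_{-1}=1/2$.

\textbf{Step $k\geq0$:}
\begin{enumerate}
\item Compute $d_k=J(z_k)^\dagger h(z_k)=M(z_k)^\dagger\nabla g(z_k)$.
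\item Put $u=\min\{2t_{k-1},1\}$. Let $t_k$ be the first $t$ among $u,u/2,u/4,\ldots$ with
\[
g(z_k-td_k)<g(z_k)-\tfrac t2\nabla g(z_k)^Td_k.
\]
\item Set $z_{k+1}=z_k-t_kd_k$.
\end{enumerate}
\end{algorithm}

In this notation, the hypothesis of \cite[Theorem~1]{SBE} is
\begin{equation}\label{eq:rank}
\inf_k\lambda_{\min}\big(J(z_k)^TJ(z_k)\big)>0.
\end{equation}

\section{Convergence of DGN}\label{sec:main}

\subsection{General Quadratic Measurements}

Our first result shows that loss of rank is harmless if it occurs only in directions of negative curvature.

\begin{theorem}\label{thm:gen}
Let the $B_i$ be symmetric. Suppose that every limit point $\bar z$ of $\{z_k\}$ satisfies
\begin{equation}\label{eq:neg}
v^T\nabla^2g(\bar z)v<0\quad\text{for all nonzero }v\in\ker J(\bar z).
\end{equation}
Then $z_k$ converges to a stationary point, $\inf_kt_k>0$, and
\begin{equation}\label{eq:rate}
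\sum_{k}\|\nabla g(z_k)\|<\infty,\quad \min_{p\leq k}\|\nabla g(z_p)\|=o(1/k).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:gen}.
\end{proof}

Under \eqref{eq:rank} the kernels in \eqref{eq:neg} are trivial. Theorem~\ref{thm:gen} therefore contains the theorem of \cite{SBE} and improves its rate.

\subsection{Real Measurement Vectors}

If $B_i=a_ia_i^T$, then $M(z)=8\sum_i(a_i^Tz)^2a_ia_i^T$, and \eqref{eq:hess} becomes
\begin{equation}\label{eq:key}
\nabla^2g(z)=\tfrac32M(z)-4Y.
\end{equation}
This identity leads to our main result, which makes no assumption on the iterates.

\begin{theorem}\label{thm:main}
Let $B_i=a_ia_i^T$, where $a_1,\ldots,a_N$ span $\R^s$.
\begin{enumerate}
\item[(i)] If $Y\succeq0$, then for every $z_0$ the sequence $z_k$ converges to a stationary point $z_*$, $\inf_kt_k>0$, and \eqref{eq:rate} holds. The convergence is linear if $\nabla^2g(z_*)\succ0$.
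\item[(ii)] If $Y\succ0$, then for every $z_0$ we have $t_k\geq1/2$ for all large $k$. For Lebesgue almost every $z_0$, the limit is second-order stationary, \eqref{eq:rank} holds, and
\begin{equation}\label{eq:43}
J(z_*)^TJ(z_*)\succeq\tfrac43Y.
\end{equation}
\item[(iii)] For almost every $y\in\R^N$ with $Y\succ0$, DGN converges linearly to a strict local minimizer from almost every $z_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

GESPAR draws $z_0$ from a Gaussian distribution, so a statement for almost every $z_0$ holds with probability one. Parts (i) and (ii) allow degenerate and nonisolated stationary points, and do not require the measurements to determine the signal. As in \cite{SBE}, the constants in the rates depend on the instance and on the run.

\section{Fourier Measurements}\label{sec:fourier}

Fourier measurements have rank up to two, and Proposition~\ref{prop:stall} below shows that Theorem~\ref{thm:main} fails for them. However, the Gauss-Newton direction depends on how $g$ is written as a sum of squares, and we are free to choose another way. Define \emph{split DGN} as Algorithm~\ref{alg} with $d_k=\hat M(z_k)^\dagger\nabla g(z_k)$, where
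\begin{equation}\label{eq:Mhat}
\hat M(z)=\tfrac23M(z)+\tfrac83\textstyle\sum_i(z^TB_iz)B_i.
\end{equation}
For real measurement vectors $\hat M=M$, and the two methods coincide.

\begin{theorem}\label{thm:split}
Let the $B_i$ be positive semidefinite, of any rank. Then parts (i) and (ii) of Theorem~\ref{thm:main} hold for split DGN, with $\hat M/2$ in place of $J^TJ$.
\end{theorem}
\begin{proof}
Let $\nu\in\R^s$ have independent entries, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. Their first four moments are those of a standard Gaussian, so
\begin{equation}\label{eq:mom}
\mathbb E(\nu^Tw)^2=\|w\|^2,\qquad\mathbb E(\nu^Tw)^4=3\|w\|^4.
\end{equation}
Identities of this type are classical \cite{Reznick}. Writing $B_i=L_i^TL_i$, we obtain
\[
h_i(z)^2+2y_i^2=\tfrac13\mathbb E\big((\nu^TL_iz)^2-3y_i\big)^2.
\]
The expectation is a finite sum. Up to an additive constant, $g$ is thus the objective of a problem whose measurement vectors are positive multiples of the real vectors $L_i^T\nu$. These span $\R^s$ by \eqref{eq:span}. By \eqref{eq:mom}, the new problem has the same matrix $Y$. By \eqref{eq:key}, its Gauss-Newton matrix is $\frac23(\nabla^2g+4Y)$, which equals $\hat M$ by \eqref{eq:hess}. Split DGN is therefore DGN for the new problem, and Theorem~\ref{thm:main} applies.
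\end{proof}

The enlarged problem is never formed. In the Fourier case, the sum in \eqref{eq:Mhat} is a submatrix of a circulant matrix, obtained by one inverse FFT of the current intensities.

For noiseless data from a nonzero signal of length $n$, with $N\geq2n-1$, we have $Y\succ0$ on every support $S\subseteq\{1,\ldots,n\}$. Indeed, for $v\neq0$, the number $v^TYv$ is the sum over the $N$th roots of unity of the squared modulus of a nonzero polynomial of degree at most $2n-2$. In this setting, split DGN converges almost surely to a second-order stationary point on every support that GESPAR visits.

When $g$ has no spurious second-order stationary points, we obtain exact recovery with no spectral initialization.

\begin{corollary}
There are universal constants $c_1,c_2$ with the following property. Fix $s\geq2$ and a nonzero $x\in\R^s$. Let $B_i=\Re(a_ia_i^*)$ and $y_i=x^TB_ix$, where the $a_i$ are i.i.d.\ real or complex standard Gaussian vectors and $N\geq c_1s\log s$. With probability at least $1-c_2N^{-2}$, split DGN converges linearly to $x$ or $-x$ from almost every $z_0$.
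\end{corollary}
\begin{proof}
By \cite[Theorem~1]{McRae}, which generalizes \cite{SQW} and \cite{CHLW}, with this probability the only second-order stationary points are $\pm x$. We may take $c_1\geq2$, so that $N\geq s$. Then, almost surely, \eqref{eq:span} holds, all $y_i>0$, and the vectors $B_ix$ span $\R^s$. Hence $Y\succ0$ and $\nabla^2g(\pm x)=M(x)\succ0$. Now apply Theorem~\ref{thm:split}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Stalling}

The following examples show that Theorem~\ref{thm:split} fails without splitting, and that the condition $Y\succeq0$ cannot be dropped. The mechanism is the one found for general nonlinear equations in \cite{Powell}, \cite{BMN}.

\begin{proposition}\label{prop:stall}
In each of the following cases there is an open ball such that, for almost every $z_0$ in it, DGN satisfies $\inf_k\|\nabla g(z_k)\|>0$.
\begin{enumerate}
\item[(a)] The data are the squared magnitudes of the $N$ point DFT of $x=(3,1,2)$, with $N\geq5$ and $S=\{1,2,3\}$.
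\item[(b)] The residual is $h(z)=(z_1^2-1,\,z_2^2+\epsilon)$ with $\epsilon>0$, so that $Y=\operatorname{diag}(1,-\epsilon)$.
\end{enumerate}
\end{proposition}

\subsection{Optimality of the Rate}

No exponent larger than one can be used in \eqref{eq:rate} for all dimensions, even under \eqref{eq:rank}.

\begin{proposition}\label{prop:slow}
For every $s\geq2$ there are real measurement vectors, positive data and a nonempty open set of initial points for which \eqref{eq:rank} holds and
\[
\|\nabla g(z_k)\|\geq c\,k^{-1-1/(2^s-2)},\qquad k\geq1,
\]
with $c>0$ depending on the run.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ex}.

\section{Conclusion}

For real phase retrieval, the rank assumption in the analysis of DGN can be replaced by a sign condition on the data. The iterates then always converge, with a gradient rate of optimal exponent, and for positive data they almost surely avoid strict saddles. Fourier measurements need a different decomposition of the objective, after which the same conclusions hold. These results concern a given support. They do not address whether the outer search of GESPAR finds the correct one.

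\begin{thebibliography}{99}
\bibitem{SBE} Y. Shechtman, A. Beck, and Y. C. Eldar, ``GESPAR: Efficient phase retrieval of sparse signals,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014; arXiv:1301.1018.
\bibitem{NW} J. Nocedal and S. J. Wright, \emph{Numerical Optimization}, 2nd ed. Springer, 2006.
\bibitem{Powell} M. J. D. Powell, ``A hybrid method for nonlinear equations,'' in \emph{Numerical Methods for Nonlinear Algebraic Equations}. Gordon and Breach, 1970.
\bibitem{BMN} R. H. Byrd, M. Marazzi, and J. Nocedal, ``On the convergence of Newton iterations to non-stationary points,'' \emph{Math. Program.}, vol.~99, 2004.
\bibitem{MLW} C. Ma, X. Liu, and Z. Wen, ``Globally convergent Levenberg-Marquardt method for phase retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{GX} B. Gao and Z. Xu, ``Phaseless recovery using the Gauss-Newton method,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
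\bibitem{Huang} M. Huang, ``Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval,'' arXiv:2406.09903.
\bibitem{HW} M. Huang and T. Wang, ``The Gauss-Newton method for phase retrieval from coded diffraction patterns,'' arXiv:2610.18021.
\bibitem{LWZ} X. Liu, Z. Wen, and Y. Zhang, ``An efficient Gauss-Newton algorithm for symmetric low-rank product matrix approximations,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid saddle points,'' arXiv:1710.07406.
\bibitem{PP} I. Panageas and G. Piliouras, ``Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions,'' arXiv:1605.00405.
\bibitem{FJL} T. Fougereux, C. Josz, and X. Li, ``Global convergence of gradient descent for phase retrieval,'' arXiv:2410.09990.
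\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal, ``Gradient descent avoids strict saddles with a simple line-search method too,'' arXiv:2507.13804.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.
\bibitem{Reznick} B. Reznick, ``Sums of even powers of real linear forms,'' \emph{Mem. Amer. Math. Soc.}, vol.~96, 1992.
\bibitem{McRae} A. D. McRae, ``Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization,'' \emph{IEEE Trans. Inf. Theory}, 2026; arXiv:2505.02636.
\bibitem{SQW} J. Sun, Q. Qu, and J. Wright, ``A geometric analysis of phase retrieval,'' \emph{Found. Comput. Math.}, vol.~18, 2018.
\bibitem{CHLW} J.-F. Cai, M. Huang, D. Li, and Y. Wang, ``Nearly optimal bounds for the global geometric landscape of phase retrieval,'' \emph{Inverse Problems}, vol.~39, 2023.
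\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

We may assume that no iterate is stationary. Write $g_k=g(z_k)$, $w_k=z_{k+1}-z_k$ and $\delta_k=\|J(z_k)d_k\|$. The normal equation
\begin{equation}\label{eq:normal}
M(z_k)d_k=\nabla g(z_k)
\end{equation}
gives $\nabla g(z_k)^Td_k=2\delta_k^2$. The line search test therefore reads
\begin{equation}\label{eq:test}
g(z_k-td_k)<g_k-t\delta_k^2.
\end{equation}
Also $\|\nabla g(z_k)\|\leq2\|J(z_k)\|\delta_k$, so $\delta_k>0$ and the backtracking terminates. As in \cite{SBE}, the iterates are bounded, because $g_k$ decreases and
\[
z^T\big(\textstyle\sum_iB_i\big)z\leq\sqrt{Ng(z)}+\sum_iy_i.
\]
Hence $\|\nabla g(z_k)\|\leq C\delta_k$. Here and below, $c$ and $C$ are positive constants independent of $k$.

The next two lemmas do not use \eqref{eq:neg}.

\begin{lemma}\label{lem:sum}
The series $\sum_k(g_k-g_{k+1})/\delta_k$, $\sum_kt_k\delta_k$ and $\sum_k\|w_k\|^2$ converge, and so does the sequence $h(z_k)$.
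\end{lemma}
\begin{proof}
Let $\Delta_k=g_k-\lim_jg_j>0$. The \L{}ojasiewicz inequality (see \cite{AMA}) states that near any point $\bar z$, an analytic function satisfies $\|\nabla g(z)\|\geq c|g(z)-g(\bar z)|^\theta$ for some $\theta\in(0,1)$. Cover the compact set of limit points by finitely many such neighborhoods. This gives $\delta_k\geq c\Delta_k^\theta$ for large $k$, with a single $\theta$. By concavity,
\[
\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\geq(1-\theta)\frac{g_k-g_{k+1}}{\Delta_k^\theta}\geq c\,\frac{g_k-g_{k+1}}{\delta_k}.
\]
So the first series converges, and by \eqref{eq:test} so does the second.

Next, sum the coordinates of \eqref{eq:h}:
\[
w_k^T\big(\textstyle\sum_iB_i\big)w_k\leq\mathbf 1^T\big(h(z_{k+1})-h(z_k)\big)+\sqrt N\,t_k\delta_k.
\]
The first term on the right telescopes, and $h(z_k)$ is bounded. By \eqref{eq:span}, the third series converges. Finally, $\|h(z_{k+1})-h(z_k)\|\leq t_k\delta_k+C\|w_k\|^2$ is summable.
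\end{proof}

\begin{lemma}\label{lem:step}
Let $\rho>0$ and $\tau\in\{1,\frac12,\frac14,\ldots\}$. Suppose that for all large $k$, \eqref{eq:test} holds whenever $0<t\leq\tau$ and $\|td_k\|\leq\rho$. Then $t_k\geq\tau$ for all large $k$, and \eqref{eq:rate} holds.
\end{lemma}
\begin{proof}
For large $k$ we have $2\|w_k\|\leq\rho$, by Lemma~\ref{lem:sum}. All stepsizes are powers of $1/2$. So if $t_k<\tau$, then $2t_k$ satisfies \eqref{eq:test} and cannot have been tried. In that case $t_k$ was the first trial, and $t_k=2t_{k-1}$. Thus $t_k\geq\min\{\tau,2t_{k-1}\}$ for large $k$, which proves the first claim.

Lemma~\ref{lem:sum} now gives $\sum_k\|\nabla g(z_k)\|<\infty$. The minimum in \eqref{eq:rate} is at most $\frac2k\sum_{p\geq k/2}\|\nabla g(z_p)\|=o(1/k)$.
\end{proof}

Now assume \eqref{eq:neg}. There are $\kappa\geq1$ and $c>0$ such that
\begin{equation}\label{eq:kappa}
\nabla^2g(z_k)\preceq\kappa M(z_k)-4cI\quad\text{for all large }k.
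\end{equation}
Otherwise there would be indices $k_j\to\infty$ and unit vectors $v_j$ with
\[
v_j^T\nabla^2g(z_{k_j})v_j>j\,v_j^TM(z_{k_j})v_j-1/j,
\]
and a limit point of $(z_{k_j},v_j)$ would violate \eqref{eq:neg}.

By \eqref{eq:kappa} and Taylor's theorem, there is $\rho>0$ such that, for large $k$ and $\|td_k\|\leq\rho$,
\begin{equation}\label{eq:taylor}
g(z_k-td_k)\leq g_k-2t\delta_k^2+\kappa t^2\delta_k^2-c\|td_k\|^2.
\end{equation}
Lemma~\ref{lem:step} thus applies with any $\tau\leq1/\kappa$. This proves \eqref{eq:rate} and $\inf_kt_k>0$.

Finally, for large $k$, \eqref{eq:test} and \eqref{eq:taylor} with $t=t_k$ give
\[
\tau\delta_k^2\leq g_k-g_{k+1},\qquad c\|w_k\|^2\leq(1+\kappa)(g_k-g_{k+1}).
\]
Multiplying these, $\|w_k\|\leq C(g_k-g_{k+1})/\delta_k$. By Lemma~\ref{lem:sum}, $z_k$ converges. The limit is stationary by \eqref{eq:rate}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

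\subsection{Part (i)}

If $Y\succ0$, then \eqref{eq:key} implies \eqref{eq:neg} at every point. To include singular $Y$ we use the following estimate.

\begin{lemma}\label{lem:alt}
Let $Y\succeq0$. There is $c_0>0$ such that, for every $z$, the direction $d=J(z)^\dagger h(z)$ satisfies
\[
d^TYd\geq c_0\|d\|^2\quad\text{or}\quad\|J(z)d\|^2\geq c_0\|d\|^4.
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of points $z$, with $d\neq0$, along which $d^TYd/\|d\|^2\to0$, $\|J(z)d\|^2/\|d\|^4\to0$ and $d/\|d\|\to e$. Since $Y\succeq0$, we have $Ye=0$.

Put $u_i=a_i^Tz$ and $\mathcal I=\{i:a_i^Te\neq0\}$. From $\|J(z)d\|^2=4\sum_iu_i^2(a_i^Td)^2$ we get $u_i/\|d\|\to0$ for $i\in\mathcal I$. By \eqref{eq:grad} and \eqref{eq:normal}, $e^TM(z)(d-z/2)=0$, that is,
\[
\sum_{i\in\mathcal I}u_i^2\,\frac{(a_i^Te)(a_i^Td-u_i/2)}{\|d\|}=0.
\]
Each fraction tends to $(a_i^Te)^2>0$. Far enough along the sequence we must therefore have $u_i=0$ for all $i\in\mathcal I$, so $J(z)e=0$. The minimum-norm direction is orthogonal to $\ker J(z)$, so $d^Te=0$. This contradicts $d/\|d\|\to e$.
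\end{proof}

Again assume that no iterate is stationary. For scalars $u,v,y$, the terms of degree at least two in $v$ of $((u+v)^2-y)^2$ are
\[
(6u^2-2y)v^2+4uv^3+v^4\leq(8u^2-2y)v^2+3v^4.
\]
Take $u=a_i^Tz_k$ and $v=-ta_i^Td_k$, and sum over $i$. With $K=3\sum_i\|a_i\|^4$,
\begin{multline*}
g(z_k-td_k)\leq g_k-2t\delta_k^2+2t^2\delta_k^2\\
-2t^2d_k^TYd_k+Kt^4\|d_k\|^4.
\end{multline*}
Suppose that $t\leq1/4$, $Kt^2\leq c_0$ and $K\|td_k\|^2\leq2c_0$. The last two terms sum to at most $0$ in the first case of Lemma~\ref{lem:alt}, and to at most $t^2\delta_k^2$ in the second. In both cases \eqref{eq:test} holds. Lemma~\ref{lem:step} gives \eqref{eq:rate} and $\inf_kt_k>0$.

By Lemma~\ref{lem:sum}, each $|a_i^Tz_k|$ converges and $w_k\to0$. If the limit is nonzero, the sign of $a_i^Tz_k$ is eventually constant. So each $a_i^Tz_k$ converges, and hence $z_k$ converges to a point $z_*$, which is stationary.

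If $\nabla^2g(z_*)\succ0$, then $\Delta_k$, $\|\nabla g(z_k)\|^2$ and $\|z_k-z_*\|^2$ are comparable for large $k$. Since $\Delta_k-\Delta_{k+1}\geq c\|\nabla g(z_k)\|^2$, all three decay geometrically.

\subsection{Part (ii)}

Let $Y\succ0$. By \eqref{eq:key}, inequality \eqref{eq:kappa} holds with $\kappa=3/2$. Hence every run has $t_k\in\{\frac12,1\}$ for large $k$. There are $2^k$ sequences of $k$ such stepsizes. We show that if the stepsize does not settle at $1$, then the gradient decays fast enough to allow a union bound over all of them.

\subsubsection*{Adapted coordinates}
Let $\bar z$ be stationary. Choose linear coordinates in which $8Y=I$ and $M(\bar z)=\operatorname{diag}(\mu_1,\ldots,\mu_s)$, with $\mu_j\geq0$. Relations \eqref{eq:key}, \eqref{eq:normal} and \eqref{eq:test} keep their form, and
\[
\nabla^2g(\bar z)=\tfrac12\operatorname{diag}(3\mu_j-1).
\]
For $t\in\{\frac12,1\}$ we will meet pairs $v,v^+$ that satisfy
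\begin{equation}\label{eq:rec}
\begin{gathered}
M(\bar z)(v^+-v)+t\nabla^2g(\bar z)v=e,\\
\|e\|\leq\epsilon(\|v\|+\|v^+\|).
\end{gathered}
\end{equation}
In coordinates, $\mu_jv_j^+=(\mu_j+\frac t2(1-3\mu_j))v_j+e_j$. The corresponding multiplier is $\ell_t(\mu_j)$, where
\[
\ell_t(\mu)=1-\frac{3t}2+\frac t{2\mu},\qquad\ell_t(0)=+\infty.
\]
The function $\ell_t$ is strictly decreasing and exceeds $-1/2$. Its values at $\frac13$, $\frac12$ and $1$ are $1$, $1-\frac t2$ and $1-t$.

Fix a threshold $\mu\in\{\frac13,\frac12\}$. Let $\alpha(v)$ be the norm of the coordinates of $v$ with $\mu_j<\mu$, and let $\beta(v)$ be the norm of the others.

\begin{lemma}\label{lem:cone}
There are $\gamma\in(0,1)$ and $\epsilon_0>0$ with the following property. If \eqref{eq:rec} holds with $\epsilon\leq\epsilon_0$, $v\neq0$ and $\beta(v)\leq\alpha(v)$, then
\[
\ell_t(\mu)\alpha(v)\leq\gamma\alpha(v^+),\quad
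\frac{\beta(v^+)}{\alpha(v^+)}\leq\gamma\frac{\beta(v)}{\alpha(v)}+24\epsilon<1.
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_t(\mu)\in[\frac12,1]$, $\alpha=\alpha(v)$, $\beta=\beta(v)$ and $R=\max\{\alpha(v^+),\beta(v^+)\}$. Then $\|e\|\leq2\epsilon(\alpha+R)$. Let $\sigma<1$ be the largest ratio $\ell_t(\mu)/\ell_t(\mu_j)$ over $\mu_j<\mu$ and both values of $t$.

If $\mu_j<\mu$, solve the $j$th equation for $v_j$, whose coefficient is at least $1/4$. Otherwise solve it for $v_j^+$, whose coefficient is at least $1/3$, and use $|\ell_t(\mu_j)|\leq\ell$. This gives
\begin{align*}
\ell\alpha&\leq\sigma R+8\epsilon(\alpha+R),\\
\beta(v^+)&\leq\ell\beta+8\epsilon(\alpha+R).
\end{align*}
Fix $\gamma\in(\sigma,1)$. For small $\epsilon_0$ the first inequality implies $\ell\alpha\leq\gamma R$, so $0<\alpha\leq2R$. The second then gives $\beta(v^+)\leq(\gamma\beta/\alpha+24\epsilon)R<R$. Hence $R=\alpha(v^+)$, and both claims follow.
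\end{proof}

\begin{lemma}\label{lem:dich}
For every $z_0$, either $t_k=1$ for all large $k$, or
$\limsup_k\|\nabla g(z_k)\|^{1/k}\leq1/2$.
\end{lemma}
\begin{proof}
Suppose that $t_k=1/2$ infinitely often. Then no $d_k$ vanishes, and $d_k=-w_k/t_k\to0$. Use coordinates adapted to the limit $z_*$, with threshold $\mu=1/2$. Write $\alpha_k=\alpha(d_k)$ and $\beta_k=\beta(d_k)$. Let $\varphi_k\leq\beta_k$ be the norm of the coordinates of $d_k$ with $\mu_j\geq1$.

We have $\nabla g(z_{k+1})=\nabla g(z_k)-t_k\nabla^2g(z_*)d_k+o(\|d_k\|)$. By \eqref{eq:normal}, the pair $d_k,d_{k+1}$ therefore satisfies \eqref{eq:rec} with $t=t_k$ and $\epsilon=\epsilon_k\to0$.

For large $k$ the first trial stepsize is $1$. If $t_k=1/2$, this trial was rejected, so
\begin{align*}
0&\leq g(z_k-d_k)-g_k+\delta_k^2\\
&=\tfrac14\textstyle\sum_j(\mu_j-1)d_{k,j}^2+o(\|d_k\|^2).
\end{align*}
Consequently there is a constant $K_1$ such that
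\begin{equation}\label{eq:half}
\|d_k\|\leq K_1\varphi_k\quad\text{for all large $k$ with }t_k=1/2.
\end{equation}

If $\beta_k\leq\alpha_k$ at a sufficiently late index, then Lemma~\ref{lem:cone} applies from there on and gives $\beta_k/\alpha_k\to0$. This contradicts \eqref{eq:half}. So $\alpha_k<\beta_k$ for all large $k$, and the error in \eqref{eq:rec} is $o(\beta_k+\beta_{k+1})$. The bounds on $\ell_t$ now yield
\[
\beta_{k+1}\leq(1-t_k/2+o(1))\beta_k,\quad\varphi_{k+1}\leq\tfrac12\varphi_k+o(\beta_k).
\]
Fix $\eta>0$ and put $V_k=\varphi_k+\eta\beta_k$. When $t_k=1$ we get $V_{k+1}\leq(\frac12+o(1))V_k$. When $t_k=1/2$, \eqref{eq:half} gives $V_{k+1}\leq(\frac12+\eta K_1+o(1))V_k$. Since $\|\nabla g(z_k)\|\leq CV_k/\eta$, the upper limit in the statement is at most $\frac12+\eta K_1$. Let $\eta\to0$.
\end{proof}

The next lemma holds for arbitrary symmetric $B_i$. Put $Z=\{z:\det M(z)=0\}$.

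\begin{lemma}\label{lem:null}
Suppose that $Z\neq\R^s$, and let $E$ be a null set. For almost every $z_0$, no iterate lies in $E\cup Z$.
\end{lemma}
\begin{proof}
The set $Z$ is null, being the zero set of a nonzero polynomial. Outside $Z$, by \eqref{eq:grad}, a step of size $t$ is the rational map
\[
T_t(z)=(1-t/2)z+4tM(z)^{-1}Yz.
\]
The last term is homogeneous of degree $-1$. So the derivative of $T_t$ tends to $(1-t/2)I$ at infinity along any ray outside $Z$. Its determinant is thus a nonzero rational function, and $T_t$ is a local diffeomorphism outside a null set. It follows that preimages of null sets under $T_t$ are null. There are only countably many finite sequences of stepsizes, which completes the proof.
\end{proof}

\subsubsection*{Counting stepsize sequences}
Let $\bar z$ be a strict saddle. Use coordinates adapted to $\bar z$, now with threshold $\mu=1/3$. At least one $\mu_j$ is below the threshold, say $\mu_1$.

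By \eqref{eq:normal}, each DGN step solves $G_t(z,z^+)=0$, where
\[
G_t(z,z^+)=M(z)(z^+-z)+t\nabla g(z).
\]
This map is polynomial, even where $M$ is singular. Its derivative at $(\bar z,\bar z)$ is the left side of the equation in \eqref{eq:rec}. By the mean value inequality, a small closed ball $U$ around $\bar z$ has two properties:
\begin{itemize}
\item For $t\in\{\frac12,1\}$, the difference of two zeros of $G_t$ in $U\times U$ satisfies \eqref{eq:rec} with $\epsilon=\epsilon_0$.
\item If $z,z'\in U$ and $\beta(z-z')\leq\alpha(z-z')$, then
\begin{equation}\label{eq:sep}
\alpha(z-z')\leq C\|\nabla g(z)-\nabla g(z')\|.
\end{equation}
\end{itemize}
The second holds because $\nabla^2g(\bar z)$ is diagonal, with nonzero entries on the coordinates measured by $\alpha$.

Call $(\zeta_k,\tau_k)_{k\geq0}$ a \emph{trapped orbit} if $\zeta_k\in U$, $\tau_k\in\{\frac12,1\}$ and $G_{\tau_k}(\zeta_k,\zeta_{k+1})=0$ for all $k$. Fix $\lambda$ with $\frac12<\lambda<\frac1{2\gamma}$. Let $E_0$ be the set of initial points of trapped orbits with all $\tau_k=1$. For an integer $m\geq1$, let $E_m$ be the set of initial points of trapped orbits with $\|\nabla g(\zeta_k)\|\leq m\lambda^k$ for all $k$. Each of these sets is compact, as a projection of a closed subset of $(U\times\{\frac12,1\})^{\mathbb N}$.

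Take a line parallel to the first coordinate axis. Consider two trapped orbits that start at distinct points of this line and share their first $k$ stepsizes. Their differences $v_j=\zeta_j-\zeta_j'$ satisfy $\beta(v_0)=0$. Since $\ell_t(\frac13)=1$, Lemma~\ref{lem:cone} gives
\begin{equation}\label{eq:exp}
\beta(v_k)\leq\alpha(v_k),\qquad\|v_0\|\leq\gamma^k\alpha(v_k).
\end{equation}
As $U$ is bounded, $E_0$ meets the line in at most one point.

For $m\geq1$, group the points of $E_m$ on the line by the first $k$ stepsizes of an orbit that places them in $E_m$. By \eqref{eq:sep} and \eqref{eq:exp}, each of the $2^k$ groups has diameter at most $2Cm(\gamma\lambda)^k$. The intersection of $E_m$ with the line thus has measure at most $2Cm(2\gamma\lambda)^k$, which tends to zero. By Fubini's theorem, $\bigcup_{m\geq0}E_m$ is null.

By Lindel\"of's lemma, the interiors of countably many sets $U$ cover all strict saddles. Let $E$ be the union of the corresponding null sets. If a run converges to a strict saddle, then a tail of it is a trapped orbit in one of these sets $U$. By Lemma~\ref{lem:dich}, whose conclusion does not depend on the coordinates, this tail starts in $E$.

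We have $Z\neq\R^s$, since $M(z)\succ0$ whenever $z$ is orthogonal to no nonzero $a_i$. By Lemma~\ref{lem:null}, almost every run avoids $E\cup Z$. The limit of such a run satisfies $\nabla^2g(z_*)\succeq0$, which by \eqref{eq:key} is \eqref{eq:43}. The matrices $J(z_k)^TJ(z_k)$ are then positive definite and have a positive definite limit. This proves \eqref{eq:rank}.

\subsection{Part (iii)}

The set $Z$ does not depend on $y$. The map $(z,y)\mapsto2J(z)^T(q(z)-y)$ is a submersion for $z\notin Z$, because its derivative in $y$ is $-2J(z)^T$. By the parametric form of Sard's theorem, for almost every $y$ the Hessian is nonsingular at every stationary point outside $Z$. For such $y$ with $Y\succ0$, part (ii) gives $\nabla^2g(z_*)\succ0$ for almost every $z_0$. Part (i) gives the linear rate. \hfill$\Box$

\section{Proofs for Section~\ref{sec:ex}}\label{app:ex}

\subsection{Proof of Proposition~\ref{prop:stall}}

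In both cases we exhibit linear coordinates $z=(\xi,b)$, with $b$ scalar, and a nonstationary point $\bar z=(\bar\xi,0)$ with the following properties. Near $\bar z$, the Jacobian has full column rank exactly when $b\neq0$. At those points the direction $d=(d_\xi,d_b)$ satisfies $Jd=h$, and $d_\xi$ is bounded. Moreover $bd_b\to\psi>0$ as $z\to\bar z$, and
\begin{equation}\label{eq:trap}
g(\bar z)<3\psi\,h(\bar z)^Tq(e),
\end{equation}
where $e$ is the basis vector of the coordinate $b$.

These properties imply the claim. Indeed, $h(z-td)=(1-t)h+t^2q(d)$, and \eqref{eq:test} requires its squared norm to be less than $(1-t)g$. An accepted stepsize therefore has $t<1$ and $2t\,h^Tq(d)<g$. Since $d/d_b\to e$, \eqref{eq:trap} shows that in a small box around $\bar z$,
\[
0<\theta:=\frac{td_b}b<\frac{g}{2bd_b\,h^Tq(d/d_b)}<\frac32.
\]
The next value of $b$ is $b_+=(1-\theta)b$. If the box is small enough, then
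\[
b^2-b_+^2=\theta(2-\theta)b^2\geq\tfrac12tbd_b\geq\tfrac14\psi t.
\]
By Lemma~\ref{lem:null}, almost every run avoids $Z$. As long as such a run stays in the box, $|b|$ decreases, the stepsizes sum to at most $4b_0^2/\psi$, and $\xi$ moves by $O(b_0^2)$ in total. If $z_0$ is close enough to $\bar z$, the run therefore never leaves the box. On a small enough box, $\|\nabla g\|$ is bounded away from zero.

\emph{Case (a).} Let $p=z_1+z_2+z_3$, $r=z_1-z_2+z_3$, $b=z_1-z_3$ and $\xi=(p,r)$. With $\chi_l=\cos(2\pi(l-1)/N)$, the $l$th intensity is
\[
q_l(z)=\frac{(1+\chi_l)^2}4p^2+\frac{(1-\chi_l)^2}4r^2+\frac{1-\chi_l^2}2(2b^2-pr).
\]
The three coefficients are linearly independent quadratics in $\chi_l$, which takes at least three values. The signal has $(p,r,b)=(6,4,1)$. So $h$ is the image of
\[
(p^2-36,\ r^2-16,\ 2b^2-pr+22)
\]
under an injective linear map. For $prb\neq0$ the equation $Jd=h$ has the unique solution
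\begin{gather*}
d_p=\frac{p^2-36}{2p},\qquad d_r=\frac{r^2-16}{2r},\\
4bd_b=2b^2+22-18r/p-8p/r.
\end{gather*}
Let $\bar z$ have $(p,r,b)=(6,-4,0)$. Then $\psi=23/2$ and $h(\bar z)=23q(e)$, so the right side of \eqref{eq:trap} is $\frac32g(\bar z)>0$. The point is not stationary, since
\[
\bar z^T\nabla g(\bar z)=4h(\bar z)^Tq(\bar z)=92\textstyle\sum_l(1-\chi_l^2)(5+\chi_l)^2>0.
\]

\emph{Case (b).} Take $(\xi,b)=(z_1,z_2)$ and $\bar z=(\sqrt{1+\epsilon/2},0)$, which is not stationary. Here $d_\xi=(\xi^2-1)/(2\xi)$ and $bd_b=(b^2+\epsilon)/2$. Thus $\psi=\epsilon/2$, and \eqref{eq:trap} reads $\frac54\epsilon^2<\frac32\epsilon^2$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:slow}}

Fourth powers of linear forms span the quartic forms. Averaging \eqref{eq:mom} over finitely many rotations, we therefore find vectors $u_i$ and weights $\pi_i>0$ such that the forms $(u_i^Tz)^4$ span the quartic forms and
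\[
\textstyle\sum_i\pi_i(u_i^Tz)^4=\|z\|^4,\qquad3\sum_i\pi_i(u_i^Tz)^2=\|z\|^2.
\]
Let
\[
P(z)=\textstyle\sum_{j=1}^{s-2}(z_sz_{j+1}-z_j^2)^2+z_{s-1}^4.
\]
For small $\epsilon>0$ we can write $\|z\|^4+\epsilon P(z)=\sum_i\pi_i'(u_i^Tz)^4$ with all $\pi_i'>0$. The residuals $h_i=\sqrt{\pi_i'}\,((u_i^Tz)^2-3\pi_i/\pi_i')$ have positive data, and they give $Y=I$ and
\[
g(z)=(\|z\|^2-1)^2+\epsilon P(z)+\text{const}.
\]

The point $\bar z=(0,\ldots,0,1)$ is a strict local minimizer, and its Hessian has rank $s-1$. On the curve through $\bar z$ where $\|z\|=1$ and $z_sz_{j+1}=z_j^2$ for $j\leq s-2$, we have $g-g(\bar z)\sim\epsilon z_1^{2^s}$. By the analytic Morse lemma with parameters, there are local coordinates $(\xi,\eta)\in\R\times\R^{s-1}$ centered at $\bar z$ in which
\[
g=g(\bar z)+\xi^D+\|\eta\|^2,\qquad D\geq2^s\text{ even}.
\]

By \eqref{eq:key}, $M(\bar z)\succ0$, and the nonzero eigenvalues of $M(\bar z)^{-1}\nabla^2g(\bar z)$ lie in $(0,\frac32)$. The direction $d$ tends to zero as $z\to\bar z$, and $g$ decreases along a run. So a run that starts close enough to $\bar z$ stays in any prescribed neighborhood of it, and \eqref{eq:rank} holds. Estimate \eqref{eq:taylor} holds there for all $k$ with $\kappa=3/2$, so every stepsize is $\frac12$ or $1$.

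In the new coordinates a step equals
\[
-tW(\xi,\eta)\begin{pmatrix}D\xi^{D-1}\\2\eta\end{pmatrix}+O(\xi^{2D-2}+\|\eta\|^2),
\]
where the continuous symmetric matrix $W$ represents $M^{-1}$. The eigenvalues of the block $2W_{\eta\eta}(0)$ are the nonzero eigenvalues above. Hence, for some $\sigma<1$, near $\bar z$ we have
\begin{align*}
\|\eta_+\|&\leq\sigma\|\eta\|+C|\xi|^{D-1},\\
|\xi_+-\xi|&\leq C(|\xi|^{D-1}+\|\eta\|).
\end{align*}
Put $K_2=2C/(1-\sigma)$, and consider the open region where $\xi>0$ and $\|\eta\|<K_2\xi^{D-1}$. In it, $\|\eta_+\|\leq(K_2-C)\xi^{D-1}$ and $\xi_+=\xi(1+O(\xi^{D-2}))$. So the region is invariant near $\bar z$.

For a run in this region, $\xi_{k+1}^{2-D}\leq\xi_k^{2-D}+C'$, whence $\xi_k\geq ck^{-1/(D-2)}$. Therefore
\[
\|\nabla g(z_k)\|\geq c'\xi_k^{D-1}\geq c''k^{-1-1/(D-2)},
\]
and $D\geq2^s$ gives the claim. \hfill$\Box$

\end{document}
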